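# ON THE OPTIMAL VALUE RANGE OF INTERVAL-VALUED BILEVEL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of optimal values that a bilevel problem can take when both objective functions are only known to lie in given intervals and the follower's response is unique. We assume locally Lipschitz functions, which need not be convex, a compact convex upper-level feasible set without coupling constraints, bounded and regular lower-level constraints, and lower-level intervals of positive width.

This set is generated by an infinite-dimensional family of bilevel problems. We prove that, when it is nonempty, its supremum (the worst optimal value) and the right endpoints of its components satisfy finite-dimensional Fritz John conditions. These are Karush–Kuhn–Tucker conditions for every convex lower level and, for semialgebraic data, after all but finitely many constant enlargements of the lower-level intervals. We deduce that the worst optimal value is a semialgebraic function of the parameters in any continuous semialgebraic family with a fixed upper-level feasible set and uniformly bounded lower-level feasible sets. For such polynomial problems of fixed size and degree, upper bounds on this value are therefore characterized by a finite condition that can be tested in polynomial time.

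A single algorithm for all degrees exists if either player has one variable, or if the data are convex and the follower has two. None exists, even for convex data, with at least two upper-level and four lower-level variables, or with at least three of each.

**Mathematics Subject Classification.** 90C26, 90C31, 90C46, 14P10.

**Keywords.** Bilevel optimization, Interval-valued function, Optimal value range, Optimality conditions, Upper convexificators.

## 1. Introduction

In a bilevel optimization problem, a leader takes a decision and a follower responds by solving a problem that depends on it [15]. Necessary optimality conditions are usually derived from the optimal value reformulation. That reformulation violates the Mangasarian–Fromovitz condition, so a substitute such as partial calmness or an Abadie condition has to be assumed [4, 21, 25].

Dempe, Gadhi and Ohda [16] carried this approach over to interval-valued objective functions. They call a decision LU-optimal if it minimizes both endpoint functions at once, and they obtain Karush–Kuhn–Tucker (KKT) conditions in terms of upper convexificators under an Abadie condition and a closedness hypothesis. The intervals are meant to describe uncertainty. This raises a question that the LU-order does not answer: if the true objective functions lie in the given intervals, what can the true optimal value be? For linear bilevel problems with interval coefficients, this is the optimal value range problem of [10, 19], in which finitely many numbers are uncertain. In the model of [16], whole functions are uncertain.

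We consider the problem

$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),\,F_U(x,y)]\quad\text{subject to}\quad x\in X,\ \ y \text{ solves } (\mathrm{IVP}_x),
$$

where $X\subset\mathbb R^{n_1}$, $I=\{1,\dots,m_1\}$ and

$$
(\mathrm{IVP}_x):\quad \min_{y}\ [f_L(x,y),\,f_U(x,y)]\quad\text{subject to}\quad y\in\Xi(x):=\{y\in\mathbb R^{n_2}: g_i(x,y)\le 0,\ i\in I\}.
$$

Put $Z:=\{(x,y):x\in X,\ y\in\Xi(x)\}$. A *realization* is a pair of continuous functions $\Phi,\varphi$ on $Z$ with $F_L\le\Phi\le F_U$ and $f_L\le\varphi\le f_U$. It is *admissible* if, for every $x\in X$, the function $\varphi(x,\cdot)$ has a unique minimizer $s_\varphi(x)$ over $\Xi(x)$. We call $s_\varphi$ its *response*. The *optimal value range* and the *worst optimal value* are

$$
\mathcal R:=\Big\{\min_{x\in X}\Phi(x,s_\varphi(x)):(\Phi,\varphi)\text{ admissible}\Big\},\qquad \overline\theta:=\sup\mathcal R,
$$

with $\sup\emptyset=-\infty$. For a convex lower level, $\overline\theta$ is unchanged if one uses all convex $\varphi$ instead and breaks ties optimistically (Proposition 14).

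Our results hold under Assumption 1 below. Unlike [16], it excludes coupling constraints and requires Lipschitz data and $f_L<f_U$.

- The number $\overline\theta$ and the right endpoints of the components of $\mathcal R$ satisfy a multiplier rule with one upper-level point and at most $n_1+1$ lower-level points (Theorem 11). No Abadie, calmness or closedness condition is used. The constraint qualification for the KKT form holds for every convex lower level and generically for semialgebraic data (Proposition 12).
- In continuous semialgebraic families with fixed $X$ and uniformly bounded feasible sets, $\overline\theta$ depends semialgebraically on the parameters (Theorem 17). This does not follow from the Tarski–Seidenberg theorem, because $\overline\theta$ is defined by a quantifier over functions. The multiplier rule is what removes that quantifier.
- For convex semialgebraic data, we determine whether the inequality $\overline\theta>c$ is decidable for every pair $(n_1,n_2)$ except $(2,3)$ (Theorems 20 and 22).

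The robust counterparts studied in [6, 9] let the leader move before the uncertainty is resolved. Their analogue for (IVP) is an ordinary minimax problem, and its value can exceed $\overline\theta$ (Example 16). Known hardness results for robust linear and for polynomial bilevel problems concern the polynomial hierarchy [8, 9].

Several of our tools have precedents. Max–min values over continuous decision rules occur in game theory [2, Chap. 6], and continuous maps are realized as solution maps of convex programs in [3]. Lemma 7 adapts the deformation method of critical point theory [1, 11] to deformations that carry graphs to graphs. The generic constraint qualification is in the spirit of [7].

The closest earlier work that we know is that of Franek and Krčál [17] on roots of equations that survive all small continuous perturbations. For piecewise linear maps, they show that the robustness of a root is one of finitely many critical values, and that it is computable in some dimensions and not in others. Our reductions use the word problem, as in [18], an idea from Mihailova's construction [22, Chap. IV], and the Büchi–Senger encoding of multiplication, adapted to free groups in [12].

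Section 2 collects the tools. Section 3 derives the necessary optimality conditions, and Section 4 turns them into a necessary and sufficient condition. Section 5 deals with computability, and Section 6 concludes.

## 2. Preliminaries

We write $\operatorname{conv}$ and $\operatorname{pos}$ for the convex and convex conic hulls, and $N_X(x)$ for the normal cone of a convex set. The norm is Euclidean. For $A\subseteq T\times\mathbb R^n$, let $A(x):=\{y:(x,y)\in A\}$. A *section* of $A$ is a continuous map on $T$ whose graph lies in $A$.

The Clarke subdifferential $\partial^c h$ of a locally Lipschitz function is locally bounded, has a closed graph and convex values, and satisfies $\partial^c(-h)=-\partial^c h$. Lebourg's mean value theorem states that $h(z')-h(z)=\langle\zeta,z'-z\rangle$ for some $\zeta\in\partial^ch(z'')$ with $z''\in[z,z']$. See [13].

**Definition 1.** [20] A closed set $\partial^*h(z)$ is an *upper convexificator* of $h$ at $z$ if

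$$
\liminf_{t\searrow0}\frac{h(z+tv)-h(z)}{t}\le\sup_{\zeta\in\partial^*h(z)}\langle\zeta,v\rangle\qquad\text{for all }v .
$$

**Remark 2.** Let $h$ be locally Lipschitz, and let $\partial^*h$ be an upper semicontinuous map whose values are compact upper convexificators. Then $\partial^ch\subseteq\operatorname{conv}\partial^*h$. Indeed, the right-hand side contains the gradient wherever it exists. It therefore contains all limits of gradients and their convex hull.

The following standard lemma is proved with a partition of unity.

**Lemma 3.** *Let $T$ be a compact metric space. Suppose that $A\subseteq T\times\mathbb R^n$ has nonempty convex fibres and that $\{x:y\in A(x)\}$ is open for every $y$. Then $A$ has a section.*

We use the following facts about semialgebraic sets [5].

- Sets defined from them by first-order formulas are semialgebraic. First-order sentences with rational coefficients are decidable.
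- Finitely many of them admit a cylindrical decomposition into connected cells. Over each base cell, the cells are the graphs of finitely many ordered continuous functions and the bands that these graphs delimit. For rational data, the cells are defined over $\mathbb Q$ and are computable.
- Compact semialgebraic sets can be triangulated compatibly with finitely many semialgebraic subsets. A semialgebraic projection is trivial over each piece of a suitable finite partition of its base (Hardt's theorem).
- A semialgebraic set-valued map with nonempty values has a semialgebraic selection. On an interval, this selection is piecewise $C^1$.

If a semialgebraic object with a prescribed first-order property over $\mathbb Q$ exists, then one exists with algebraic coefficients. It can therefore be found by enumerating and testing candidates.

**Lemma 4.** [14, Thm. 5.8] *Let $h$ be locally Lipschitz and semialgebraic, and let $z(\cdot)$ be a $C^1$ curve. For almost every $t$, one has $(h\circ z)'(t)=\langle\zeta,z'(t)\rangle$ for all $\zeta\in\partial^ch(z(t))$.*

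## 3. Necessary optimality conditions

Assumption 1 is in force throughout. Assumption 2 is used only where it is mentioned. We denote by $I(x,y)$ the set of active lower-level constraints.

**Assumption 1.**

- $X$ is nonempty, compact and convex. The sets $\Xi(x)$ are nonempty for $x\in X$ and uniformly bounded for $x$ near $X$.
- The functions $F_L,F_U,f_L,f_U,g_i$ are locally Lipschitz. On $Z$ we have $F_L\le F_U$ and $f_L<f_U$.
- The lower-level constraints are *regular*: if $(x,y)\in Z$, $\beta_i\ge0$ and $(\xi,0)\in\sum_{i\in I(x,y)}\beta_i\,\partial^cg_i(x,y)$ for some $\xi$, then all $\beta_i$ vanish.

**Assumption 2.** The functions $g_i$ are convex, and $f_L,f_U$ are convex on a convex neighbourhood of $Z$.

By regularity and separation, every $(x,y)\in Z$ admits a direction $(0,v)$ along which all active constraints strictly decrease. Hence the strictly feasible points are dense in $\Xi(x)$, and $\Xi$ is continuous on $X$. By Berge's maximum theorem, every response is continuous.

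Let $V_U(x)$ and $\psi_U(x)$ be the minimum value and the set of minimizers of $f_U(x,\cdot)$ over $\Xi(x)$. Under Assumption 1, $V_U$ is locally Lipschitz near $X$, and for $x\in X$,

$$
\partial^cV_U(x)\subseteq\operatorname{conv}\bigcup_{z\in\psi_U(x)}\Big\{\alpha:(\alpha,0)\in\partial^cf_U(x,z)+\sum_{i\in I(x,z)}\operatorname{pos}\partial^cg_i(x,z)\Big\}; \tag{1}
$$

see [24, Thm. 10.13 and Cor. 10.14]. Set

$$
g_0(x,y):=f_L(x,y)-V_U(x),\qquad I_0:=\{0\}\cup I,\qquad P:=\{(x,y)\in Z:g_0(x,y)\le0\}.
$$

Let $\mathcal S$ be the set of sections $s$ of $Z$ with $g_0(x,s(x))<0$ on $X$. For $s\in\mathcal S$, put

$$
\theta_L(s):=\min_{x\in X}F_L(x,s(x)),\qquad \theta_U(s):=\min_{x\in X}F_U(x,s(x)).
$$

**Proposition 5.** *The responses of admissible realizations are exactly the elements of $\mathcal S$, and*

$$
\mathcal R=\bigcup_{s\in\mathcal S}[\theta_L(s),\theta_U(s)]. \tag{2}
$$

*Proof.* Let $s=s_\varphi$ and $z\in\psi_U(x)$. If $s(x)=z$, then $f_L(x,s(x))<f_U(x,z)=V_U(x)$. Otherwise,

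$$
f_L(x,s(x))\le\varphi(x,s(x))<\varphi(x,z)\le V_U(x).
$$

Thus $s\in\mathcal S$.

Conversely, let $s\in\mathcal S$ and $\eta:=-\max_xg_0(x,s(x))>0$. Choose $\nu>0$ with $\nu\|y-s(x)\|^2\le\eta$ on $Z$. Then

$$
\varphi(x,y):=\max\{f_L(x,y),\ V_U(x)-\eta+\nu\|y-s(x)\|^2\} \tag{3}
$$

lies between $f_L$ and $f_U$. It equals $V_U(x)-\eta$ at $y=s(x)$ and is larger elsewhere, so $s_\varphi=s$. As $\Phi$ runs through the convex combinations of $F_L$ and $F_U$, the optimal value runs through $[\theta_L(s),\theta_U(s)]$. No choice of $\Phi$ gives a value outside this interval. □

The next definition and Lemmas 7 and 9 concern an arbitrary finite family $h=(h_j)$ of functions that are locally Lipschitz near $X\times\mathbb R^{n_2}$. For a continuous map $s:X\to\mathbb R^{n_2}$, put $m_j(s):=\min_{x\in X}h_j(x,s(x))$.

**Definition 6.** A *stationary system* of $h$ consists of $\overline x\in X$ and, for $r=1,\dots,n_1+1$, points $y_r$, vectors $\xi_r$ and multipliers $\lambda_r^j\ge0$, not all zero, such that

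$$
h_j(\overline x,y_r)\ge0,\qquad \lambda_r^jh_j(\overline x,y_r)=0,
$$

$$
(\xi_r,0)\in\sum_j\lambda_r^j\,\partial^ch_j(\overline x,y_r),\qquad 0\in\sum_r\xi_r+N_X(\overline x).
$$

**Lemma 7.** *Suppose that $h$ has no stationary system, and let $C\subset X\times\mathbb R^{n_2}$ be compact. Then there are $\delta>0$ and $t\in(0,1]$ with the following property. For every section $s$ of $C$ with $m_j(s)\ge-\delta$ for all $j$, there is a homotopy $s_\tau:X\to\mathbb R^{n_2}$, $0\le\tau\le t$, with $s_0=s$ and*

$$
m_j(s_\tau)\ge\min\{m_j(s)+\delta\tau,\ \delta/2\}\qquad\text{for all }j. \tag{4}
$$

*Proof.* If $z\in C$ and all $h_j(z)\ge0$, let

$$
M(z):=\operatorname{conv}\bigcup\{\partial^ch_j(z):h_j(z)=0\}.
$$

Otherwise let $M(z):=\emptyset$. Put $D(x):=\{\xi:(\xi,0)\in M(x,y)\text{ for some }y\}$. Both maps have compact graphs. Since there is no stationary system, Carathéodory's theorem gives

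$$
0\notin\operatorname{conv}D(x)+N_X(x)\qquad\text{for all }x\in X. \tag{5}
$$

We proceed in four steps.

– *A direction for $x$ that does not depend on $y$.* For each $x$, consider the convex set

$$
\{p\in X:\langle\xi,p-x\rangle<0\text{ for all }\xi\in D(x)\}.
$$

If it were empty, the minimax theorem would give $\xi\in\operatorname{conv}D(x)$ with $\langle\xi,p-x\rangle\ge0$ for all $p\in X$, contrary to (5). Since $D$ has a compact graph, Lemma 3 provides a continuous selection $p(x)$. Put $d(x):=p(x)-x$. Then $x+\tau d(x)\in X$ for $\tau\in[0,1]$.

– *A direction for $y$.* Let $z=(x,y)\in C$. By the choice of $d$, the compact convex set

$$
\{(\langle\xi,d(x)\rangle,\eta):(\xi,\eta)\in M(z)\}
$$

does not meet the cone $\mathbb R_+\times\{0\}$. Hence some linear functional $(\alpha,v)$ with $\alpha\le0$ is positive on it. By compactness we may decrease $\alpha$ slightly, and then scale so that $\alpha=-1$. This shows that the convex set

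$$
\{v:\langle\zeta,(-d(x),v)\rangle>0\text{ for all }\zeta\in M(z)\}
$$

is nonempty. Lemma 3 gives a continuous selection $v(z)$ on $C$. Put $w(z):=(-d(x),v(z))$.

– *A uniform estimate.* There is $\delta>0$ such that

$$
\langle\zeta,w'\rangle\ge\delta \tag{6}
$$

whenever $z\in C$, $\min_kh_k(z)\ge-\delta$, $h_j(z)\le\delta$, $\|z'-z\|\le\delta$, $\zeta\in\partial^ch_j(z')$ and $\|w'-w(z)\|\le\delta$. Otherwise, letting $\delta\to0$ and passing to subsequences, we would obtain $z\in C$ and $\zeta\in M(z)$ with $\langle\zeta,w(z)\rangle\le0$.

We also take $\delta$ so small that the $h_j$ have a common Lipschitz constant $L$ on the closed $\delta$-neighbourhood of $C$.

– *The homotopy.* Let $\omega:=\max\|d\|+\max\|v\|$. Choose $t\in(0,1]$ such that $t\omega\le\delta$, $Lt\omega\le\delta/2$, and $\|d(x+\tau d(x))-d(x)\|\le\delta$ for all $x\in X$ and $\tau\le t$. Given $s$, define

$$
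x':=x+\tau d(x),\qquad z:=(x',s(x')),\qquad s_\tau(x):=s(x')+\tau v(z).
$$

Then $(x,s_\tau(x))=z+\tau w'$, where $w':=(-d(x),v(z))$ satisfies $\|w'-w(z)\|\le\delta$.

If $h_j(z)\le\delta$, Lebourg's theorem and (6) give $h_j(x,s_\tau(x))\ge h_j(z)+\delta\tau$. If $h_j(z)>\delta$, the Lipschitz bound gives $h_j(x,s_\tau(x))\ge\delta/2$. This proves (4). □

Define the relatively open sets

$$
W:=\{(x,y)\in X\times\mathbb R^{n_2}:g_i(x,y)<0,\ i\in I_0\},\qquad W_c:=\{(x,y)\in W:F_U(x,y)>c\}.
$$

**Corollary 8.** *The sections of $W$ are uniformly dense in $\mathcal S$. Moreover, $\overline\theta>c$ if and only if $W_c$ has a section.*

*Proof.* By regularity, the family $(-g_i)_{i\in I}$ has no stationary system. Apply Lemma 7 with $C=Z$ to $s\in\mathcal S$. For $\tau>0$, the map $s_\tau$ satisfies $g_i<0$ for $i\in I$. For small $\tau$, it still satisfies $g_0<0$. This proves density, and the second claim follows from (2). □

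**Lemma 9.** *Let $X$ and the $h_j$ be semialgebraic, and let $J$ be a set of indices. Replace $h_j$ by $h_j-c$ for $j\in J$. There are only finitely many $c\in\mathbb R$ for which the resulting family has a stationary system with $\sum_r\sum_{j\in J}\lambda_r^j>0$.*

*Proof.* The set of such $c$ is semialgebraic. Suppose that it is infinite. On some open interval we can then choose a stationary system that depends on $c$ in a $C^1$ way, with each multiplier either identically zero or positive.

If $\lambda_r^j>0$, then $h_j(\overline x(c),y_r(c))$ equals $c$ for $j\in J$ and $0$ for $j\notin J$. By Lemma 4, for almost every $c$,

$$
\Big\langle\sum_r\xi_r,\ \overline x'(c)\Big\rangle=\sum_r\sum_{j\in J}\lambda_r^j>0 .
$$

On the other hand, the curve $\overline x(\cdot)$ stays in $X$ on both sides of $c$. Hence $\overline x'(c)$ is orthogonal to $N_X(\overline x(c))$, which contains $-\sum_r\xi_r$. This is a contradiction. □

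We return to (IVP). For $c\in\mathbb R$, a stationary system of the family $(F_U-c,\,(-g_i)_{i\in I_0})$ consists of $\overline x\in X$, points $y_r\in P(\overline x)$, vectors $\xi_r$ and multipliers $\lambda_r,\beta_r^i\ge0$, not all zero, with

$$
F_U(\overline x,y_r)\ge c,\qquad \lambda_r\big(F_U(\overline x,y_r)-c\big)=0,\qquad \beta_r^ig_i(\overline x,y_r)=0\quad(i\in I_0), \tag{7}
$$

$$
(\xi_r,0)\in\lambda_r\,\partial^cF_U(\overline x,y_r)-\sum_{i\in I_0}\beta_r^i\,\partial^cg_i(\overline x,y_r), \tag{8}
$$

$$
0\in\sum_{r=1}^{n_1+1}\xi_r+N_X(\overline x). \tag{9}
$$

**Definition 10.** The number $c$ is a *KKT value* if (7)–(9) has a solution with $\sum_r\lambda_r=1$. The constraint qualification (CQ) holds if the family $(-g_i)_{i\in I_0}$ has no stationary system.

**Theorem 11.** *Let Assumption 1 hold and let $\mathcal R\neq\emptyset$. Let $c$ be $\overline\theta$ or the right endpoint of a connected component of $\mathcal R$.*

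1. *The system (7)–(9) has a solution whose multipliers are not all zero.*
2. *If (CQ) holds, then $c$ is a KKT value.*
3. *If (CQ) holds and the data are semialgebraic, then there are finitely many KKT values, and $\mathcal R$ is a union of at most that many intervals.*

*Proof.* Suppose that the first claim fails. Apply Lemma 7 to $(F_U-c,(-g_i)_{i\in I_0})$ with $C=Z$, and put $\kappa:=\delta t/2$.

Choose $e\in\mathcal R\cap(c-\kappa,c]$. If $c$ is the right endpoint of a component, choose $e$ in that component. By (2), $e\in[\theta_L(s),\theta_U(s)]$ for some $s\in\mathcal S$, and the lemma applies to $s$. By (4), every $s_\tau$ belongs to $\mathcal S$, and

$$
\theta_U(s_t)-c\ge\min\{-\kappa+\delta t,\ \delta/2\}=\kappa .
$$

The set $[\theta_L(s),\theta_U(s)]\cup\{\theta_U(s_\tau):0\le\tau\le t\}$ is a connected subset of $\mathcal R$. It therefore contains $[e,c+\kappa]$, which contradicts the choice of $c$.

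If all $\lambda_r$ vanished, the solution would be a stationary system of $(-g_i)_{i\in I_0}$. Under (CQ) we can thus normalize it so that $\sum_r\lambda_r=1$. The last claim follows from Lemma 9, since distinct components have distinct right endpoints. □

Condition (CQ) is of Mangasarian–Fromovitz type. It can hold here because $g_0$ compares the lower endpoint $f_L$ with the value function of the upper endpoint $f_U$.

**Proposition 12.** *(CQ) holds under Assumption 2. If the data are semialgebraic, convex or not, then (CQ) holds for the problem with lower-level objective $[f_L,f_U+\varepsilon]$ for all but finitely many $\varepsilon\ge0$.*

*Proof.* Each fibre $W(x)$ is nonempty, because a point of $\psi_U(x)$ satisfies $g_0<0$ and is a limit of strictly feasible points.

Under Assumption 2, take a stationary system of $(-g_i)_{i\in I_0}$ with multipliers $\beta_r^i$. Then $y_r$ minimizes the convex function $\sum_i\beta_r^ig_i(\overline x,\cdot)$ over $\Xi(\overline x)$, and the minimum is zero. This function is negative on $W(\overline x)$ unless all $\beta_r^i$ vanish. Hence all multipliers vanish, a contradiction.

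Replacing $f_U$ by $f_U+\varepsilon$ replaces $-g_0$ by $-g_0+\varepsilon$. By regularity, every stationary system of the new family has a positive multiplier for this function. Lemma 9 with $J=\{0\}$ gives the second claim. □

The conditions can be written in terms of the initial data.

**Corollary 13.** *Suppose that $F_U,f_L,f_U,g_i$ admit upper convexificators as in Remark 2, that (CQ) holds, and that $c$ is as in Theorem 11. Then there are $\overline x\in X$, $y_r\in P(\overline x)$, vectors $\xi_r$ and nonnegative multipliers satisfying (7), $\sum_r\lambda_r=1$ and*

$$
(\xi_r,0)\in\lambda_r\operatorname{conv}\partial^*F_U(\overline x,y_r)-\beta_r^0\operatorname{conv}\partial^*f_L(\overline x,y_r)-\sum_{i\in I}\beta_r^i\operatorname{conv}\partial^*g_i(\overline x,y_r),
$$

$$
0\in\sum_r\xi_r+\Big(\sum_r\beta_r^0\Big)\operatorname{conv}\Lambda+N_X(\overline x),
$$

*where*

$$
\Lambda:=\bigcup_{z\in\psi_U(\overline x)}\Big\{\alpha:(\alpha,0)\in\operatorname{conv}\partial^*f_U(\overline x,z)+\sum_{i\in I(\overline x,z)}\operatorname{pos}\partial^*g_i(\overline x,z)\Big\}.
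$$

*Proof.* Insert $\partial^cg_0\subseteq\partial^cf_L-\partial^cV_U\times\{0\}$ into (8), and move the terms containing $\partial^cV_U(\overline x)$ into (9). Then apply (1) and Remark 2. □

For a convex lower level, the uniqueness requirement in the definition of $\overline\theta$ can be exchanged for convexity.

**Proposition 14.** *Under Assumption 2, $\mathcal R$ is a nonempty interval with endpoints $\min_PF_L$ and $\overline\theta$. Moreover,*

$$
\overline\theta=\sup_\varphi\ \min\Big\{F_U(x,y):x\in X,\ y\in\operatorname*{argmin}_{\Xi(x)}\varphi(x,\cdot)\Big\},
$$

*where $\varphi$ runs through the continuous convex functions on $Z$ between $f_L$ and $f_U$.*

*Proof.* The set $\mathcal S$ is convex, and it is nonempty by Lemma 3 applied to $W$. Hence $\mathcal R$ is a nonempty interval by (2). A section of $W$ can be made to pass through any given point of $W$ by interpolating locally with a constant map. Since $W$ is dense in $P$, we get $\inf\mathcal R=\min_PF_L$.

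– The polynomial sections $s$ of $W$ are dense in $\mathcal S$. For such an $s$, add $\kappa\|x\|^2$ to the second entry of the maximum in (3). The second derivative of $\kappa\|x\|^2+\nu\|y-s(x)\|^2$ in the direction $(u,v)$ is

$$
2\kappa\|u\|^2+2\nu\|v-s'(x)u\|^2-2\nu\langle y-s(x),s''(x)[u,u]\rangle .
$$

If $\kappa>0$ and $\nu/\kappa$ are small, this function is convex and at most $\eta$ on $Z$. As $V_U$ is convex on $X$, we obtain a convex $\varphi$ between $f_L$ and $f_U$ with response $s$. This proves "$\le$".

– Let $\varphi$ be convex, and choose $\nu>0$ with $f_L+\nu\|y\|^2\le f_U$ on $Z$. For $t\in(0,1]$, the function $\varphi_t:=(1-t)\varphi+t(f_L+\nu\|y\|^2)$ lies between $f_L$ and $f_U$ and is strictly convex in $y$. So there is $x_t$ with $F_U(x_t,s_{\varphi_t}(x_t))\le\overline\theta$. Let $(x,y)$ be a cluster point of these pairs as $t\to0$. Since $\varphi_t\to\varphi$ uniformly and $\Xi$ is continuous, $y$ minimizes $\varphi(x,\cdot)$. Also $F_U(x,y)\le\overline\theta$, which proves "$\ge$". □

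**Example 15.** Let $X=[0,1]$, $g_1=y^2-4$, $f_L=(y^2-1)^2$, $f_U=f_L+\frac9{16}$ and $F_L=F_U=y$. By (2),

$$
\mathcal R=\Big(-\tfrac{\sqrt7}2,-\tfrac12\Big)\cup\Big(\tfrac12,\tfrac{\sqrt7}2\Big).
$$

Condition (8) gives $\lambda_r=4\beta_r^0y_r(y_r^2-1)$. Thus (CQ) holds, and the KKT values are exactly the two right endpoints.

**Example 16.** Let $n_1=n_2$, let $X$ be the unit ball, and take

$$
g_1=\|y\|^2-4,\qquad f_L=\|y\|^2,\qquad f_U=f_L+1,\qquad F_L=F_U=\|x-y\|^2 .
$$

– Every $s\in\mathcal S$ maps $X$ into itself and has a fixed point by Brouwer's theorem. Hence $\mathcal R=\{0\}$, whereas the robust value $\min_{x\in X}\max_{y\in P(x)}F_U(x,y)$ equals $1$.

– The number $0$ is a KKT value, with $y_r=\overline x$. These points do not maximize $F_U(\overline x,\cdot)$ over $P(\overline x)$, even locally. So Theorem 11 cannot be obtained from the optimality conditions of the robust problem.

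– The number $1$ is also a KKT value, with $\overline x=0$ and two antipodal unit vectors $y_1,y_2$. So $\overline\theta$ need not be the largest KKT value.

## 4. A necessary and sufficient condition

We now let the data depend on a parameter. Neither convexity nor (CQ) is needed in this section.

**Theorem 17.** *Let $X$ and $\Pi\subseteq\mathbb R^N$ be semialgebraic. Let $F_L,F_U,f_L,f_U,g_i$ be continuous semialgebraic functions of $(p,x,y)\in\Pi\times\mathbb R^{n_1}\times\mathbb R^{n_2}$. Suppose that Assumption 1 holds for every $p\in\Pi$, and that there is an integer $R$ with $\|y\|<R$ whenever $p\in\Pi$, $x\in X$ and $y\in\Xi(p,x)$. Then the set*

$$
\{(p,c)\in\Pi\times\mathbb R:\overline\theta(p)>c\}
$$

*is semialgebraic. It is defined over $\mathbb Q$ if the data are.*

*Proof.* For $\pi=(p,c)$, let $h^\pi$ be the family consisting of $F_U-c$, the functions $-g_i$ for $i\in I_0$, and $R^2-\|y\|^2$. Put

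$$
\mu(\pi):=\sup_s\ \min_j\ \min_{x\in X}h_j^\pi(x,s(x)),
$$

where $s$ runs through all continuous maps $X\to\mathbb R^{n_2}$. This number is finite. By Corollary 8, $\overline\theta(p)>c$ if and only if $\mu(\pi)>0$. We show in three steps that $\mu$ is semialgebraic.

– *The function $\mu$ is continuous.* The map $\Xi$ is bounded and has a closed graph over $\Pi\times X$, and strictly feasible points are dense in its values. Hence $\Xi$, and with it $V_U$, is continuous on $\Pi\times X$.

Let $\pi_k\to\pi$. Taking $s=0$ gives a common lower bound for $\mu(\pi)$ and all $\mu(\pi_k)$. Because of the function $R^2-\|y\|^2$, all these suprema can then be restricted to maps with values in one closed ball $B$. On $X\times B$ we have $h_j^{\pi_k}\to h_j^\pi$ uniformly. Thus $\mu(\pi_k)\to\mu(\pi)$.

– *The value $\mu(\pi)$ lies in a finite set.* Let $\Sigma(\pi)$ be the set of $e\in\mathbb R$ for which $(h_j^\pi-e)_j$ has a stationary system. It is finite by Lemma 9. Its graph is semialgebraic, because Definition 6 and the Clarke subdifferential are expressed by first-order formulas.

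Suppose that $\mu(\pi)\notin\Sigma(\pi)$. Apply Lemma 7 to the family $(h_j^\pi-\mu(\pi))_j$, with $C$ the compact subset of $X\times\mathbb R^{n_2}$ on which all its members are at least $-1$. By the definition of $\mu$, there is $s$ with $m_j(s)>-\min\{1,\delta t\}$ for all members of this family. Then (4) gives $m_j(s_t)>0$ for all $j$, which contradicts the definition of $\mu$. Hence $\mu(\pi)\in\Sigma(\pi)$.

– *The graph of $\mu$ is a union of cells.* Take a cylindrical decomposition adapted to the graph of $\Sigma$. Over each base cell in $\Pi\times\mathbb R$, this graph consists of the graphs of continuous functions $\sigma_1<\dots<\sigma_k$. The cell is connected and $\mu$ is continuous, so $\mu$ coincides with one $\sigma_l$ on the whole cell. For rational data, all cells are defined over $\mathbb Q$. □

**Corollary 18.** *Fix $n_1,n_2,m_1$, a degree $d$, an integer $R$, and a compact convex semialgebraic set $X$ defined over $\mathbb Q$. Consider all problems with polynomial data of degree at most $d$ that satisfy Assumption 1 and $\|y\|<R$ on $Z$. There is one finite Boolean combination of polynomial inequalities over $\mathbb Z$, in $c$ and the coefficients of the data, that is necessary and sufficient for $\overline\theta\le c$. In particular, for rational input in this class, $\overline\theta\le c$ is decidable in time polynomial in the bit size.*

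*Proof.* The hypotheses on the coefficients are first-order conditions, so they define a semialgebraic set $\Pi$ over $\mathbb Q$. Apply Theorem 17. A fixed quantifier-free formula can be evaluated in polynomial time. □

## 5. Computability of the worst optimal value

The proof of Theorem 17 does not say which function $\sigma_l$ equals $\mu$ on a given cell. So Corollary 18 asserts that an algorithm exists for each degree, but it does not construct one. We now ask when a single algorithm works for all degrees. All semialgebraic inputs below are given by formulas over $\mathbb Q$.

**Lemma 19.** *Let $T$ be compact and semialgebraic. It is decidable whether a relatively open semialgebraic set $A\subseteq T\times\mathbb R$ has a section.*

*Proof.* Compute a cylindrical decomposition adapted to $A$ and $T\times\mathbb R$. We claim that $A$ has a section if and only if some union $A'\subseteq A$ of cells is open in $T\times\mathbb R$ and has a nonempty interval as its fibre over each point of $T$. This can be checked by finitely many first-order tests.

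Sufficiency follows from Lemma 3. Conversely, given a section $s$, let $A'(x)$ be the component of $A(x)$ containing $s(x)$. The set $A'$ is open, because a compact segment in one fibre of $A$ stays in $A$ under small displacements. Over each base cell, $A$ is a disjoint union of open bands formed by maximal runs of consecutive cells. The graph of $s$ over that base cell is connected, so it lies in one band. Hence $A'$ is a union of cells. □

**Theorem 20.** *For semialgebraic data satisfying Assumption 1 and rational $c$, the inequality $\overline\theta>c$ is decidable in each of the following cases:*

1. *$n_2=1$;*
2. *$n_1=1$;*
3. *$n_2=2$, Assumption 2 holds, and $F_U$ is convex on $Z$.*

*Proof.* By Corollary 8, we must decide whether $W_c$ has a section. The first case is Lemma 19.

– *The second case.* Use Hardt's theorem to partition the interval $X$ into points and open intervals over which $W_c$ is trivial. We claim that a section exists if and only if one can choose a component $K_\tau$ of $W_c\cap(\tau\times\mathbb R^{n_2})$ for each piece $\tau$, such that $K_{\{a\}}$ meets the closure of $K_\tau$ whenever $a$ is an endpoint of $\tau$. This is a finite check, and it is clearly necessary.

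For sufficiency, consider a partition point $a$. For the one or two adjacent intervals $\tau^\pm$, choose $(a,y^\pm)$ in $K_{\{a\}}$ and in the closure of $K_{\tau^\pm}$. By openness, $(x,y^\pm)\in K_{\tau^\pm}$ for $x\in\tau^\pm$ near $a$. A path from $y^-$ to $y^+$ in $W_c(a)$ also lies in all nearby fibres. Traversing it over a short interval gives a section near $a$ that continues into the chosen components. These local sections can be joined, because each $K_\tau$ is trivial over $\tau$ with a path-connected fibre.

– *The third case: reduction to a circle.* Let $C(x):=\{z\in\Xi(x):F_U(x,z)\le c\}$. The set $T:=\{x\in X:C(x)\ne\emptyset\}$ is compact and convex. If it is empty, then $W_c=W$ has a section. Otherwise, put

$$
Q(x,u):=\{y\in W(x):\langle u,y-z\rangle>0\text{ for all }z\in C(x)\}\subseteq W_c(x).
$$

The relation $y\in Q(x,u)$ is open in $(x,u,y)$, and it is convex in $u$ and in $y$ separately. Let $S$ be the boundary of $[-1,1]^2$, and let $A:=\{(x,u)\in T\times S:Q(x,u)\neq\emptyset\}$.

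We claim that $W_c$ has a section if and only if $A$ has one. Given a section $s$ of $W_c$, separation and Lemma 3 give a continuous $u$ on $T$ with $s(x)\in Q(x,u(x))$. This map never vanishes, so it can be normalized to take values in $S$. Conversely, extend a section $u$ of $A$ continuously to $X$. Since $Q(x,u(x))=W(x)$ outside $T$, Lemma 3 gives a continuous selection of $Q(x,u(x))$ on $X$.

– *The third case: reduction to an interval.* Let $e:\mathbb R\to S$ be a rational piecewise linear covering map of period $1$, and put $\widetilde A:=\{(x,\sigma):(x,e(\sigma))\in A\}$. Since $T$ is convex, $A$ has a section if and only if $\widetilde A$ has one. Compute a cylindrical decomposition adapted to $T\times[0,1]$ and $\widetilde A\cap(T\times[0,1])$, and let $N$ be the number of base cells.

The set $T':=\{x\in T:A(x)\neq S\}$ is a compact union of base cells. On each of these cells there is a continuous function $b$ with values in $[0,1]$ whose integer translates avoid $\widetilde A$. A section $\sigma$ of $\widetilde A$ therefore varies by at most $2$ on each such cell, and by at most $2N$ on each component of $T'$.

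Shift $\sigma$ by an integer on each of the finitely many components of $T'$, so that its values lie in $[0,2N+1]$. Extend it to $T$ with the same bounds by Tietze's theorem. The result is a section, because $\widetilde A(x)=\mathbb R$ outside $T'$. It now suffices to apply Lemma 19 to $\widetilde A\cap(T\times(-1,2N+2))$. □

For the negative result we use the following mapping problem.

$(\mathrm{MP}_{n,m})$: Given boxes $X\subset\mathbb R^n$ and $T\subset\mathbb R^m$, and finitely many nonempty compact semialgebraic sets $A_k\subseteq X$ and $B_k\subseteq T$, decide whether some continuous $b:X\to T$ satisfies $b(A_k)\subseteq B_k$ for all $k$.

Such constraints can force a segment to *trace* a given polygonal loop, up to homotopy within the loop. To do so, subdivide the segment, send the subdivision points to the consecutive vertices, and send the pieces into the edges.

**Lemma 21.** *The problems $(\mathrm{MP}_{2,3})$ and $(\mathrm{MP}_{3,2})$ are undecidable.*

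*Proof.* – *The problem $(\mathrm{MP}_{2,3})$.* By the Novikov–Boone theorem [22], some group $G=\langle a_1,\dots,a_k\mid r_1,\dots,r_l\rangle$ has an undecidable word problem. Let $D$ be the unit square with $k$ small open squares removed, based at the corner $0$. Identify $\pi_1(D)$ with the free group on the $a_i$.

Write $(u_1,\dots,u_M):=(a_1,\dots,a_k,r_1,\dots,r_l)$. Choose a piecewise linear path $\gamma:[0,M]\to D$ that vanishes exactly at the integers and represents $u_i$ on $[i-1,i]$. In $\mathbb R^3$, put

$$
E:=(\{0\}\times[0,M])\cup\{(\gamma(t),t):0\le t\le M\},\qquad B^+:=D\times[0,M],
$$

$$
B^-:=E\cup\{(\lambda\gamma(t),t):0\le\lambda\le1,\ k\le t\le M\}.
$$

The set $E$ is a chain of $M$ circles. Its fundamental group is free on generators $e_1,\dots,e_M$, and the inclusion into $B^+$ sends $e_i$ to $u_i$. The set $B^-$ arises from $E$ by filling the last $l$ circles with discs. So the kernel of $\pi_1(E)\to\pi_1(B^-)$ is the normal closure of $e_{k+1},\dots,e_M$. Since $\pi_1(E)\to\pi_1(B^+)$ is onto, it maps this kernel onto the normal closure of the relators.

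Given a word $w$, impose the following constraints on $X=[-1,1]^2$:

- the left half maps into $B^-$, the right half into $B^+$, and the middle segment into $E$;
- the right side traces a loop in $D\times\{0\}$ representing $w$;
- the other three sides map to the origin.

A solution exists exactly when some loop in $E$ is trivial in $B^-$ and equals $w$ in $B^+$. This happens exactly when $w=1$ in $G$.

– *The problem $(\mathrm{MP}_{3,2})$.* In the free group on $a,b$, let $|\cdot|_a$ and $|\cdot|_b$ denote the exponent sums. Consider finite systems of conditions of the types $w=1$, $|w|_a=0$ and $|w|_b=0$, where $w$ is a word in $a,b$ and unknowns.

Solvability of such systems is undecidable [12], and we recall why. An unknown that commutes with $a$ has the form $a^i$, and products of such unknowns express addition of integers. Moreover, $ij=k$ if and only if there are $z,z'$ with

$$
[z,a^ib]=[z',ab]=1,\qquad |z'a^{-j}|_a=|zz'^{-1}|_b=|za^{-k}|_a=0 .
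$$

Indeed, $a^ib$ and $ab$ generate their own centralizers, so these conditions force $z'=(ab)^j$ and $z=(a^ib)^j$. Thus Hilbert's tenth problem, which is undecidable [23], reduces to such systems.

We may assume that the unknowns are $z_1=a$, $z_2=b$, $z_3,\dots,z_q$, and that every word has the form $z_{v_1}\cdots z_{v_k}$ with $v_1<\dots<v_k$. To see this, note that a condition $z_vz_{v'}=1$ with a new index $v'>v$ creates an inverse. First create the inverse of every unknown. Then replace the letters of each word, from left to right, by new unknowns created as inverses of their inverses.

Let $B$ be the union of the boundaries of the squares $Q_a=[-1,0]^2$ and $Q_b=[0,1]^2$. These two loops represent $a$ and $b$. Number the conditions $1,\dots,N$, and build the following sets in a box of $\mathbb R^3$.

- For the unknown $z_v$, take the strip $[v,v+\frac12]\times\{0\}\times[0,N]$. It must map into $B$, with its two sides parallel to the third axis mapped to $0$. The bottom sides of the first two strips must trace $a$ and $b$.
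- For condition number $e$, with indices $v_1,\dots,v_k$, take the comb
$$
\Big(\big([1,q+1]\times[1,2]\big)\cup\bigcup_{i}\big([v_i,v_i+\tfrac12]\times[0,1]\big)\Big)\times\{e\}.
$$
It must map into $B$, $B\cup Q_b$ or $B\cup Q_a$, according as the condition is $w=1$, $|w|_a=0$ or $|w|_b=0$. Its boundary, apart from the open tips of the teeth, must map to $0$.

The combs are disjoint discs, and they meet the strips exactly in the tips of their teeth. For a solution of the mapping problem, all cross-sections of strip $v$ represent one element $z_v\in\pi_1(B)$. The boundary of each comb then represents the corresponding word. It is null-homotopic in the prescribed target exactly when the condition holds.

Conversely, a solution of the system defines the map on the strips and then on the combs. Tietze's theorem extends it to the box, with values in $[-1,1]^2$. □

**Theorem 22.** *Fix $(n_1,n_2)$ with $n_1\ge2$ and $n_2\ge4$, or with $n_1\ge3$ and $n_2\ge3$. Consider the problems with*

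$$
X=[-1,1]^{n_1},\qquad \Xi(x)=\{y:\|y\|^2-4\le0\},\qquad f_U=f_L+1,\qquad F_L=F_U=\frac{\|y\|^2-1}{\varepsilon},
$$

*where $\varepsilon>0$ is rational and $f_L$ is a rational polynomial with positive definite Hessian on $Z$. They satisfy Assumptions 1 and 2. No algorithm distinguishes those with $\overline\theta\le0$ from those with $\overline\theta\ge1$.*

*Proof.* The assumptions are immediate. Let $m=n_2-1$. By Lemma 21 and padding with zero coordinates, $(\mathrm{MP}_{n_1,m})$ is undecidable. Take an instance, scaled so that $X=[-1,1]^{n_1}$.

– *Creating a margin.* There are a rational $\delta>0$ and a continuous semialgebraic map $\rho:T\to T$ that sends every point at distance less than $\delta$ from $B_k$ into $B_k$, for all $k$.

To construct it, triangulate $T$ with the $B_k$ as subcomplexes. Replace each barycentric coordinate $\lambda$ by $\max\{\lambda-\frac1{m+2},0\}$, and renormalize. If a point is close enough to $b'\in B_k$, only vertices of the smallest simplex containing $b'$ survive, and that simplex lies in $B_k$. Uniform continuity gives $\delta$.

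In the same way we obtain $\rho':X\to X$ for the sets $A_k$. A common $\delta$ can be found by enumeration. Put

$$
K_0:=\{(x,b)\in X\times T: b\in B_k\text{ whenever }\operatorname{dist}(x,A_k)<\delta\},
$$

$$
U_0:=\{(x,b)\in X\times\mathbb R^m:\operatorname{dist}(b,B_k)<\delta\text{ whenever }x\in A_k\}.
$$

Then $K_0$ is compact, $U_0$ is relatively open, and $K_0\subseteq U_0$. If $b$ solves the instance, then $b\circ\rho'$ is a section of $K_0$. Conversely, a section of $U_0$, followed by the nearest-point projection onto $T$ and by $\rho$, solves the instance.

– *Constructing the data.* Let $H:=\{(x,y)\in Z:\|y\|\ge1\}$. Let $K$ and $U$ consist of the points $(x,\lambda(b,1))\in H$ with $\lambda>0$ and with $(x,b)$ in $K_0$ and $U_0$, respectively. The sets $K$ and $H\setminus U$ are compact and disjoint. By the Weierstrass theorem, some rational polynomial $q$ satisfies $q\ge1$ on $K$ and $q\le0$ on $H\setminus U$. We find one by enumeration, and define

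$$
f_L(x,y):=\|x\|^2+\|y\|^2\big(1-\varepsilon q(x,y)\big).
$$

Choose a rational $\varepsilon\in(0,1]$ so small that, on $Z$, the Hessian of $f_L$ is positive definite and $|\varepsilon q|\le\frac12$. Then $V_U(x)=\|x\|^2+1$ on $X$, and

$$
g_0(x,y)=\|y\|^2\big(1-\varepsilon q(x,y)\big)-1 .
$$

– *The gap.* If the instance is solvable, take a section $b$ of $K_0$ and put

$$
s(x):=\sqrt{1+\varepsilon}\ \frac{(b(x),1)}{\|(b(x),1)\|}.
$$

The graph of $s$ lies in $K$, so $g_0\le(1+\varepsilon)(1-\varepsilon)-1<0$ on it. Thus $s\in\mathcal S$ and $\overline\theta\ge\theta_U(s)=1$.

If $\overline\theta>0$, some $s\in\mathcal S$ satisfies $\|s(x)\|>1$ on $X$. The inequality $g_0<0$ forces $q(x,s(x))>0$, so the graph of $s$ lies in $U$. Dividing by the last coordinate gives a section of $U_0$. Hence the instance is solvable. □

**Corollary 23.** *In the dimensions of Theorem 22, the formula of Corollary 18, with $X=[-1,1]^{n_1}$, $m_1=1$ and $R=3$, cannot be computed from $d$. Moreover, no algorithm produces, for every problem of Theorem 22, a sequence of rational upper bounds converging to $\overline\theta$.*

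*Proof.* The first claim is immediate. For the second, generate the upper bounds and, in parallel, test all rational polynomial maps for being sections of $W_0$. If $\overline\theta\ge1$, such a section will be found, by Corollary 8 and the Weierstrass theorem. If $\overline\theta\le0$, an upper bound below $1$ will be found. This would distinguish the two cases of Theorem 22. □

In these dimensions, therefore, no algorithm can construct for every problem a semialgebraic dual problem, or a convergent hierarchy of semialgebraic upper bounds, with value $\overline\theta$.

## 6. Conclusion

Under Assumption 1, the worst optimal value of an interval-valued bilevel problem obeys a finite-dimensional multiplier rule, although it is a supremum over infinitely many bilevel problems. The rule needs no Abadie or calmness condition, and it can be stated with upper semicontinuous upper convexificators of the initial data.

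The authors of [16] proposed sufficient conditions and duality as further topics for this model. For the worst optimal value, our results address both. A finite necessary and sufficient condition exists for each class of polynomial problems in Corollary 18. In the dimensions of Theorem 22, however, neither this condition nor an exact semialgebraic dual can be constructed by one algorithm for all degrees.

We have not settled decidability for convex data with $(n_1,n_2)=(2,3)$. Coupling constraints, and optimality conditions for the left endpoints of the range in the nonconvex case, also remain to be treated.

## References

[1] A. Ambrosetti and P.H. Rabinowitz, Dual variational methods in critical point theory and applications. *J. Funct. Anal.* **14** (1973) 349–381.

[2] J.-P. Aubin and I. Ekeland, Applied Nonlinear Analysis. Wiley, New York (1984).

[3] M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Automat. Control* **53** (2008) 1963–1967.

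[4] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** (2022) 1169–1191.

[5] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd edition. Springer, Berlin (2006).

[6] M. Besançon, M.F. Anjos and L. Brotcorne, Robust bilevel optimization for near-optimal lower-level solutions. arXiv:1908.04040.

[7] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming. *SIAM J. Optim.* **28** (2018) 1867–1891.

[8] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[9] C. Buchheim, D. Henke and F. Hommelsheim, On the complexity of robust bilevel optimization with uncertain follower's objective. *Oper. Res. Lett.* **49** (2021) 703–707.

[10] H.I. Calvete and C. Galé, Linear bilevel programming with interval coefficients. *J. Comput. Appl. Math.* **236** (2012) 3751–3762.

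[11] K.-C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.* **80** (1981) 102–129.

[12] L. Ciobanu and A. Garreta, Group equations with abelian predicates. arXiv:2204.13946.

[13] F.H. Clarke, Optimization and Nonsmooth Analysis. Wiley, New York (1983).

[14] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20** (2020) 119–154.

[15] S. Dempe, Foundations of Bilevel Programming. Kluwer, Dordrecht (2002).

[16] S. Dempe, N.A. Gadhi and M. Ohda, On interval-valued bilevel optimization problems using upper convexificators. *RAIRO-Oper. Res.* **57** (2023) 1009–1025. Erratum: doi:10.1051/ro/2023148.

[17] P. Franek and M. Krčál, Robust satisfiability of systems of equations. *J. ACM* **62** (2015) Article 26.

[18] E. Gafni and E. Koutsoupias, Three-processor tasks are undecidable. *SIAM J. Comput.* **28** (1999) 970–983.

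[19] E. Garajová, M. Rada and M. Hladík, Bilevel linear programming under interval uncertainty, in 39th International Conference on Mathematical Methods in Economics. Prague (2021) 123–128.

[20] V. Jeyakumar and D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators. *J. Optim. Theory Appl.* **101** (1999) 599–621.

[21] B. Kohli, Optimality conditions for optimistic bilevel programming problem using convexifactors. *J. Optim. Theory Appl.* **152** (2012) 632–651.

[22] R.C. Lyndon and P.E. Schupp, Combinatorial Group Theory. Springer, Berlin (1977).

[23] Yu.V. Matiyasevich, Hilbert's Tenth Problem. MIT Press, Cambridge, MA (1993).

[24] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis. Springer, Berlin (1998).

[25] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.
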